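# ClusterMix: A Statistical Reduction from Unknown to Known Clusters for Federated Learning with Arbitrary Models

Claude

*Autonomous unpublished manuscript*

Clustered federated learning must find groups of similar users and train a model for each group, and each task seems to need the other solved first. Existing guarantees restrict the model class, or lose a term of order $(\log K)/n$ that additional users do not reduce. We propose ClusterMix, a reduction that removes the cluster labels from an arbitrary training procedure.

Let $M$ nodes be drawn independently from any population. With $n$ samples per node, let $a$ be the Kullback–Leibler (KL) risk of any learner that is told a grouping into $K$ clusters and fits one distribution per cluster. Let $b$ be the Bayes risk of a node that knows the population but sees only its own samples. With $3n$ samples per node, and told neither the grouping nor $K$, ClusterMix has average risk at most
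$$2(a+b)+\frac{K^2\log(M+1)}{Mn}.$$
No convexity, capacity or separation assumption is needed. A more general bound covers cross-entropy and bounded losses. For exact clusters of size $M^{\Omega(1)}$, we also prove that recovering the partition is equivalent to classifying one node given the clusters of the others, up to constant factors and an additive $O(M^{-2})$. The reductions take exponential time, and we show that the risk bound cannot be obtained with subexponentially many black-box calls to the learner.

CCS Concepts: • **Computing methodologies → Learning paradigms**; • **Theory of computation → Sample complexity and generalization bounds**.

Additional Key Words and Phrases: federated learning, clustering, multi-task learning, oracle inequalities

## 1 INTRODUCTION

In federated learning (FL), a user rarely has enough data to train a good model alone, and users often differ too much to share one model. Ouyang et al. [20] found that activity recognition data fall into clusters. In their motivating experiment, a centralized method that trains one neural network per cluster beats both local and pooled training. Their system, ClusterFL, seeks this gain without centralizing the data or knowing the number of clusters. It alternates between fitting models to a cluster structure and fitting a cluster structure to the models.

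Their analysis concerns convergence to stationary points. It leaves open the statistical question behind the design: *how much accuracy must be lost because the clusters are not given?* Sharp answers are available for Gaussian, linear and strongly convex models. They do not apply to a neural network whose accuracy is not explained by any known capacity bound.

In this paper, we answer the question for arbitrary training procedures. Each half of the alternation has an error that remains even when the other half is solved perfectly. We prove that, given three times as much local data, the joint problem costs at most twice the sum of these errors, plus a term that does not depend on the model.

Our contributions are as follows:

- We prove the KL bound in the abstract for every population and learner (Theorem 2). For every family of exactly clustered populations, the same two quantities bound the minimax risk from above and below, at sample sizes that differ by a factor of three (Corollary 1).
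- For cross-entropy and bounded losses, we bound the price of unknown clusters by the excess log-loss of any *supervised* classifier of nodes, plus within-cluster heterogeneity and a parametric term (Theorem 1). For exact clusters, a variant protects each cluster separately (Theorem 3).
- We turn any supervised classifier of nodes into a clustering procedure that does not know the number of clusters (Theorem 4). For exact clusters of size $M^{\Omega(1)}$, the two tasks are equivalent up to constants and an additive $O(M^{-2})$ (Corollary 2).

These results are statistical. Our procedures train exponentially many models, and Proposition 1 shows that a black-box reduction with our risk bound must do so. We make no claim about the iterations of ClusterFL itself.

Section 2 discusses earlier work. Sections 3 and 4 explain the idea, and Sections 5 and 6 state the results. Section 7 discusses their limits and Section 8 concludes. The proofs are in the appendices.

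## 2 RELATED WORK

**Clustered Federated Learning.** The guarantees of IFCA [11] use strong convexity, separation and a good initialization. Clustered ARMUL [6] treats convex parametric losses with separated centers. Efficient algorithms exist for mixtures of linear regressions observed in batches [13, 15]. For general classes, Crammer and Mansour [3], Mansour et al. [17], and Deng and Qiao [5] use uniform convergence. Their complexity bounds contain both the capacity of the class and a term $M\log K$ for the assignment of nodes. One can also estimate the mixture directly, at a rate governed by the metric entropy of the class [25]. Our bounds depend on the actual risk of a given learner on the given population.

**Clustering versus Classification.** Revealing the labels of all other nodes is a standard way to prove lower bounds for clustering. Matching upper bounds are known for block models [1] and Gaussian mixtures [7, 19]. Kumar, Pote and Scarlett [16] obtain lower bounds for clustering distributions into two groups by turning a clustering algorithm into a likelihood-free hypothesis test [10]. Vandermeulen and Scott [23] determine when nonparametric mixtures are identifiable from grouped samples. To our knowledge, Theorem 4 is the first constant-factor conversion of a classifier into a clustering procedure that holds for every model class.

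**Techniques.** Judging a partition by how well it can be predicted is an established idea [9, 22]. So are entropy bonuses that prevent collapse [2] and agreement between independent views [4]. We use Vovk's aggregating algorithm [24], its extension to specialists [8], and online-to-batch conversion as in [25]. Subtracting a posterior entropy is the bits-back idea [12], and Lemma 1 is a standard bound on a Shtarkov sum [21]. The new step is to apply that bound to *all labelings at once, each scored by a classifier trained on that labeling*.

## 3 MOTIVATION

### 3.1 Two Easy Steps Can Form a Hard Problem

Let $\sigma\in\{\pm1\}^D$ be unknown and give node $i$ a fair sign $z_i$. Its samples are $(x,z_i\sigma(x))$, with $x$ uniform on $[D]=\{1,\dots,D\}$. If the signs are known, one sample from each of many nodes reveals $\sigma$. If $\sigma$ is known, one sample reveals $z_i$. If neither is known and each node has one sample, the data are uniform whatever $\sigma$ is. A general reduction must therefore use some additional local data.

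### 3.2 Few Labelings Predict Themselves

A direct reduction trains on all $K^M$ labelings and selects among them using $N$ held-out samples per node. Its guarantee loses $(\log K)/N$ in log-loss. This term stays fixed as the federation grows, while the known-cluster risk may tend to zero.

Instead, we weight a labeling by the probability that a classifier trained on it reproduces it from fresh batches of data. Fresh batches from nodes in the same true cluster have the same distribution. A labeling that splits a cluster can therefore be reproduced only by chance. That chance is at most the reciprocal of the number of labelings that split the clusters in the same proportions. The total weight is then $M^{O(K^2)}$, however badly the classifier overfits.

## 4 APPROACH OVERVIEW

**Application Scenarios.** We assume that a training procedure for known clusters is available. It may run FedAvg within each cluster, share layers between clusters, or fine-tune a model on each node. Nothing is assumed about its behavior when even one label is wrong.

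**System Architecture.** Node $i$ divides its data into a training batch $T_i$ of $n$ samples, a validation batch $V_i$ of $n$ samples, and a selection batch $S_i$ of $N$ samples.

1. Models and a node classifier are trained on $T=(T_1,\dots,T_M)$ for each candidate labeling.
2. The validation batches give each candidate an initial weight.
3. The selection batches update these weights and produce an ensemble for each node.

In the last two steps, nodes report only scores.

## 5 LEARNING WITHOUT CLUSTER LABELS

### 5.1 Problem Formulation

Logarithms are natural, sample spaces are standard Borel, and all procedures are measurable. The random seeds of the learner and the classifier are treated as part of $T$.

**Assumption 1 (Independent Nodes).** *The distributions $P_1,\dots,P_M$ are independent draws from a population $\mu$. Given these, all samples are independent, and those of node $i$ have law $P_i$.*

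- A *labeling scheme* is any possibly randomized rule that assigns a label $z_i\in[K]$ from $P_i$, where $K\le M$. It acts independently on each node and does not see the samples. The clusters are *exact* if $P_i$ is a function of $z_i$.
- A *learner* maps $K$, $T$ and a labeling $u\in[K]^M$ to models $h_1^u,\dots,h_M^u$.
- A *node classifier* maps the same input to a function $\phi^u$. For a batch $v$ of $n$ samples, $\phi^u(\cdot\mid v)$ is a probability vector on $[K]$. It is not told which node supplied $v$.
- The risk of a model is $r_i(h)=\mathbb E_{x\sim P_i}\ell(h,x)$ for a nonnegative loss $\ell$. We also allow densities as models, with $\ell(h,x)=-\log h(x)$ and $r_i(h)=\mathrm{KL}(P_i\Vert h)$. In that case all distributions have densities with respect to one measure.

For a procedure with outputs $\hat h_i$, we compare
$$R=\mathbb E\,\frac1M\sum_i r_i(\hat h_i)\qquad\text{with}\qquad R_{\rm known}=\mathbb E\,\frac1M\sum_i r_i(h_i^z).$$
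The benchmark is an idealized version of the "Centralized-cluster" method of [20].

**Assumption 2 (Mixable Loss).** *There are $\eta>0$ and $\xi\ge0$ such that every finitely supported distribution $\pi$ on models has a model $\mathrm{mix}(\pi)$ with*
$$\ell(\mathrm{mix}(\pi),x)\le \xi-\frac1\eta\log\sum_h\pi(h)e^{-\eta\ell(h,x)}\quad\text{for all }x.$$

**Remark 1.** For log-loss and cross-entropy, averaging the predicted probabilities gives $\eta=1$ and $\xi=0$. For any loss in $[0,1]$, let $\mathrm{mix}(\pi)$ draw a model from $\pi$ and charge it the expected loss. Hoeffding's lemma then gives $\xi=\eta/8$ for every $\eta>0$. The assumption places no condition on the model weights.

### 5.2 Weight the Labelings and Combine the Models

**Algorithm 1: ClusterMix**

1. For every $K\le M$ and $u\in[K]^M$, train $h_1^u,\dots,h_M^u$ and $\phi^u$.
2. Set
$$\pi(K,u)=\frac{1}{MZ_K}\prod_{i}\phi^u(u_i\mid V_i),\qquad Z_K=\sum_{u\in[K]^M}\prod_i\phi^u(u_i\mid V_i).$$
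3. Process the samples of $S_1,\dots,S_M$ one at a time. Before reading a sample $x$ of node $i$, record the mix of the models $h_i^u$ under the current weights. Then multiply each weight by $e^{-\eta\ell(h_i^u,x)}$ and renormalize.
4. Node $i$ outputs one of its $N$ recorded models, chosen uniformly.

If $Z_K=0$, the mass $1/M$ is spread uniformly over $[K]^M$. An update whose normalizer is zero is skipped.

### 5.3 Risk Analysis

*5.3.1 General losses.* Fix a labeling scheme. Let $Q_k$ be the average of the batch laws $P_i^{\otimes n}$ over the nodes with $z_i=k$. Define
$$L=\mathbb E\,\frac1M\sum_i\log\frac1{\phi^z(z_i\mid V_i)},\qquad J=\mathbb E\,\frac1M\sum_i\mathrm{KL}(P_i^{\otimes n}\Vert Q_{z_i}).\tag{1}$$
Thus $L$ is the log-loss of the classifier trained on the true labels. The term $J$ measures heterogeneity within clusters and is zero for exact clusters. Let $H_t$ be the conditional entropy of one node's label given $t$ of its samples.

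**Theorem 1.** *Under Assumptions 1 and 2, for every learner, node classifier and labeling scheme, ClusterMix satisfies*
$$R\le R_{\rm known}+\xi+\frac{L+J-H_{2n+N}}{\eta N}+\frac{K^2\log(M+1)}{\eta MN}.$$

The algorithm does not depend on the labeling scheme, so it competes with the best scheme and the best $K$. Because $H_{2n+N}$ is subtracted, it is not charged for uncertainty about labels that the data cannot resolve. The proof is in Appendix A.

*5.3.2 KL risk.* Suppose that the learner returns one density $p_k^u$ for each label $k$. It then supplies its own node classifier,
$$\phi^u(k\mid v)\ \propto\ |\{i:u_i=k\}|\prod_{x\in v}p_k^u(x),\tag{2}$$
taken to be uniform if all terms vanish. Define
$$a=\mathbb E\,\frac1M\sum_i\mathrm{KL}(P_i\Vert p^z_{z_i}),\qquad b_t=\inf_q\ \mathbb E\,\mathrm{KL}\big(P\,\Vert\, q(X_1,\dots,X_t)\big).$$
Here $P\sim\mu$, the $X_j$ are samples from $P$, and the estimator $q$ may depend on $\mu$. The risk $a$ is that of training with known clusters. For exact clusters, $b_t$ is the risk of a node that knows all the cluster distributions and weights, but not its own label.

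**Theorem 2.** *Under Assumption 1, for every learner that returns one density per label and every labeling scheme, ClusterMix with classifier (2) and $\eta=1$ has KL risk*
$$R\le\Big(1+\frac nN\Big)(a+b_n)+\frac{K^2\log(M+1)}{MN}.$$

Taking $N=n$ gives the bound in the abstract.

**Remark 2.** Suppose that the clusters are exact, with densities $p_k$ satisfying $\int\sqrt{p_kp_l}\le\rho$ for $k\ne l$. Then
$$b_n\le\min\Big\{\frac{\log K}{n+1},\ (K-1)\rho^n,\ b_0\Big\}.\tag{3}$$
The term $(\log K)/n$ is thus only a worst case. The price is exponentially small for separated clusters, and it never exceeds the risk $b_0$ of the best single model. One procedure covers both regimes and all intermediate ones.

**Remark 3.** If all nodes have the same input distribution, its density cancels in Algorithm 1 and need not be known. Theorem 2 then applies to ordinary softmax classifiers. Its risk is the expected KL divergence between output probabilities, the type of divergence that ClusterFL uses to compare models.

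Both $a$ and $b$ are needed. Fix any family of exactly clustered populations with $K$ labels. With $t$ samples per node, let $R_t^*$ be its minimax KL risk without labels and $a_t^*$ its minimax KL risk with labels. Let $b_t^*$ be the supremum of $b_t$ over the family.

**Corollary 1.** *For every such family,*
$$\max\{a^*_{3n},\,b^*_{3n}\}\ \le\ R^*_{3n}\ \le\ 2(a_n^*+b_n^*)+\frac{K^2\log(M+1)}{Mn}.$$

These statements are proved in Appendix B.

*5.3.3 A guarantee for each cluster.* An average over nodes can hide a poorly served cluster. To address this, let the candidates be the vectors $u\in\{0,1\}^M$, with initial weights proportional to $\prod_i\phi^u(u_i\mid V_i)$. Candidate $u$ *serves* the nodes with $u_i=1$. In Step 3, mix and update only the candidates that serve the current node, keeping their total weight unchanged. If that total is zero, record an arbitrary model.

Let $w_k=\Pr(z_i=k)>0$. Define $L^{(k)}$ and $H_t^{(k)}$ as before, for the binary labels $\mathbf 1\{z_i=k\}$. Define $R^{(k)}$ and $R^{(k)}_{\rm known}$ by summing risks over the nodes of cluster $k$, taking expectations, and dividing by $Mw_k$. The benchmark is trained on the binary labels.

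**Theorem 3.** *Under Assumptions 1 and 2, with $K$ exact clusters, this variant satisfies, for every $k$,*
$$R^{(k)}\le R^{(k)}_{\rm known}+\xi+\frac{L^{(k)}-H^{(k)}_{2n+N}}{\eta Nw_k}+\frac{K\log(M+1)}{\eta NMw_k}.$$

The proof is in Appendix A.

## 6 RECOVERING THE CLUSTER STRUCTURE

ClusterFL also uses the partition itself, to decide which nodes to drop. A partition can be identifiable well before the models are accurate, so we treat its recovery directly.

For labelings $u$ and $z$, let $\hat H(u)$ and $\hat H(u\mid z)$ be the entropy of $u_I$ and its conditional entropy given $z_I$, where $I$ is uniform on $[M]$. We measure error by the variation of information [18],
$$\mathrm{VI}(u,z)=\hat H(u\mid z)+\hat H(z\mid u).$$

In this section $u$ ranges over all partitions of $[M]$, with blocks numbered in order of their smallest nodes. Node $i$ has $T_i$ and $B$ validation batches $V_{i,1},\dots,V_{i,B}$, each of $n$ samples. Let $\hat z$ maximize
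$$\mathrm{Score}(u)=\sum_{i=1}^M\sum_{j=1}^B\log\phi^u(u_i\mid V_{i,j})+\frac{BM}{2}\hat H(u).\tag{4}$$
The first term penalizes splitting a true cluster. The second penalizes merging true clusters.

**Theorem 4.** *Fix any distributions $P_1,\dots,P_M$ and a partition $z$ whose blocks have at least $m>1/2$ nodes. Define $L$ and $J$ by (1), with expectations over the independent samples. If $B\ge36\log(2M)/\log(2m)$, then for every node classifier,*
$$\mathbb E\,\mathrm{VI}(\hat z,z)\le4(L+J)+M^{-2},\qquad \Pr(\hat z\ne z)\le\frac{2M\,\mathbb E\,\mathrm{VI}(\hat z,z)}{\log(2m)}.$$

When $m=M^{\Omega(1)}$, a constant $B$ suffices, and there is a converse. Fix $c\in(0,1]$, $M\ge2$, and any family of exactly clustered populations whose cluster weights are all at least $M^{c-1}$. Under Assumption 1, let $V^*(M',t)$ be its minimax expected VI with $M'$ nodes and $t$ samples per node. Let $L^*(M,n)$ be the minimax value of $L$ over classifiers that are given the true partition.

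**Corollary 2.** *With $B=\lceil72/c\rceil$ and a constant $C$ depending only on $c$,*
$$V^*(M,(B+1)n)\le4L^*(M,n)+\frac C{M^2},\qquad L^*(M,n)\le\frac{12}{c}V^*(M+1,n)+\frac C{M^2}.$$

The proofs are in Appendix C.

## 7 DISCUSSION

### 7.1 Computational Cost

The exponential search cannot be avoided at this level of generality.

**Proposition 1.** *Fix $M$, $n$ and $\delta>0$. Suppose that a procedure has $3n$ samples per node and accesses the learner only by submitting at most $2^{M/3-2}$ labeled datasets. Then there are a population with two exact clusters and a learner with $a\le\delta$ and $b_n=0$ for which the procedure has KL risk at least $1/3$.*

The proof, in Appendix D, uses an artificial learner. It does not exclude efficient algorithms for particular models. The proof of Theorem 4 needs only $\mathrm{Score}(\hat z)\ge\mathrm{Score}(z)$, so any search that reaches this score has the same guarantee.

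### 7.2 Applications and Open Questions

A hard classifier with error probability at most $\varepsilon\le1/2$ has $L\le2\varepsilon+\varepsilon\log(K/\varepsilon)$ after mixing with the uniform distribution at rate $\varepsilon$. Supervised results, such as those for likelihood-free testing [10, 14], can therefore be used in Theorem 4 without a new analysis of clustering.

We do not know the smallest factor that can replace three in Corollary 1. We also do not know whether $K^2$ can be replaced by $K$ in Theorem 2. The present term is of smaller order than $(\log K)/n$ only when $K^2\log M=o(M\log K)$.

## 8 CONCLUSION

For KL risk and arbitrary models, clustered FL is statistically little harder than its two halves. Three times as much local data suffices to match twice the sum of their risks, up to a parametric term. For exact clusters of polynomial size, discovering the partition likewise costs only a constant factor more than assigning one node to it. Both results follow because few labelings can predict themselves on fresh data.

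## APPENDICES

## A PROOFS OF THEOREMS 1 AND 3

We first prove three lemmas. We use the chain rule, Gibbs' inequality, and the standard change-of-measure inequality
$$\mathbb E_P\log W\le\mathrm{KL}(P\Vert Q)+\log\mathbb E_QW\qquad(W\ge0).\tag{5}$$

**Lemma 1.** *Fix $z\in[K]^M$. For every $u\in[K']^M$ and every stochastic kernel $q$ from $[K]$ to $[K']$,*
$$\prod_iq(u_i\mid z_i)\le e^{-M\hat H(u\mid z)}.$$
*Moreover, $\sum_{u\in[K']^M}e^{-M\hat H(u\mid z)}\le(M+1)^{K(K'-1)}$.*

*Proof.* The first claim is Gibbs' inequality, with equality for the empirical kernel $\hat q$ of $(z,u)$. For the second, group the labelings $u$ by their table of joint counts with $z$. The row sums are fixed, so there are at most $(M+1)^{K(K'-1)}$ tables. Labelings with the same table have the same $\hat q$. Together they contribute at most $\sum_{u\in[K']^M}\prod_i\hat q(u_i\mid z_i)=1$. □

**Lemma 2.** *Let $z$ have $K$ labels, and let $Z=\sum_{u\in[K']^M}\prod_i\phi^u(u_i\mid V_i)$. Then*
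$$\mathbb E\log Z\le MJ+K(K'-1)\log(M+1).$$

*Proof.* Condition on $z$, $P_1,\dots,P_M$ and $T$. This fixes every $\phi^u$ and every $Q_k$, and leaves the $V_i$ independent with laws $P_i^{\otimes n}$. Let $\mathbb Q$ be the law under which they are instead independent with laws $Q_{z_i}$.

For each $u$, the function $q^u(l\mid k)=\int\phi^u(l\mid v)\,Q_k(dv)$ is a stochastic kernel on the labels that occur in $z$. Lemma 1 gives
$$\mathbb E_{\mathbb Q}Z=\sum_u\prod_iq^u(u_i\mid z_i)\le(M+1)^{K(K'-1)}.$$
The divergence of the true law from $\mathbb Q$ is $\sum_i\mathrm{KL}(P_i^{\otimes n}\Vert Q_{z_i})$. Apply (5) and take expectations. □

The next lemma is the standard regret bound of [8, 24]. In Algorithm 1 every candidate serves all nodes.

**Lemma 3.** *Let $\pi$ and $\pi'$ be the initial and final weights, and let $g_x$ be the model recorded before sample $x$. Suppose that candidate $u$ serves the set $G$, has $\pi(u)>0$, and incurs finite losses. Then*
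$$\sum_{i\in G}\sum_{x\in S_i}\big[\ell(g_x,x)-\ell(h_i^u,x)\big]\le\xi N|G|+\frac1\eta\log\frac{\pi'(u)}{\pi(u)}.$$

*Proof.* At a sample $x$ of node $i\in G$, let $\kappa$ be the weighted mean of $e^{-\eta\ell}$ over the candidates that serve $i$. The weight of $u$ is multiplied by $e^{-\eta\ell(h_i^u,x)}/\kappa$. Assumption 2 gives $\ell(g_x,x)\le\xi-\eta^{-1}\log\kappa$. At all other samples the weight of $u$ is unchanged. Summing proves the claim. □

*Proof of Theorem 1.* We may assume that $L$ and $R_{\rm known}$ are finite. Lemma 3 then applies almost surely to the candidate $(K,z)$.

Consider a sample $x$ of $S_i$. Given $z$, the node distributions, $T$, the validation batches and the earlier selection samples, both $g_x$ and $h_i^z$ are fixed, and $x$ has law $P_i$. The left side of Lemma 3 therefore has expectation $MN(R-R_{\rm known})$. For densities, first add the log-density of $P_i$ at $x$ to both losses. This leaves their difference unchanged and makes their expectations KL divergences.

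By the definition of $\pi$ and Lemma 2,
$$\mathbb E\log\frac1{\pi(K,z)}=\log M+ML+\mathbb E\log Z_K\le M(L+J)+K^2\log(M+1).$$
The vector $\pi'(K,\cdot)$ is a function of the data and has total mass at most one. Gibbs' inequality and the independence of the nodes give
$$\mathbb E\log\pi'(K,z)\le-H(z\mid\text{data})=-MH_{2n+N}.$$
Substitute both bounds into Lemma 3 and divide by $MN$. □

*Proof of Theorem 3.* Assume that the right side is finite, and apply Lemma 3 to $u_i=\mathbf 1\{z_i=k\}$. Its left side has expectation $NMw_k(R^{(k)}-R^{(k)}_{\rm known})$, and $\mathbb E|G|=Mw_k$. Lemma 2, with the exact labels $z$, $K'=2$ and $J=0$, gives
$$\mathbb E\log\frac1{\pi(u)}\le ML^{(k)}+K\log(M+1).$$
The final weights sum to one and depend only on the data, so $\mathbb E\log\pi'(u)\le-MH^{(k)}_{2n+N}$. Substitute and divide by $NMw_k$. □

## B PROOFS OF THEOREM 2 AND ITS CONSEQUENCES

**Lemma 4.** *Classifier (2) satisfies $L+J\le H_n+na$.*

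*Proof.* Assume $a<\infty$. Condition on $z$, $P_1,\dots,P_M$ and $T$. Let $m_k$ be the number of nodes with label $k$, and let $\hat Q_k=(p_k^z)^{\otimes n}$. Define two laws on pairs of a label and a batch:
$$\nu(k,dv)=\frac{m_k}MQ_k(dv),\qquad\hat\nu(k,dv)=\frac{m_k}M\hat Q_k(dv).$$
The classifier $\phi^z$ is the conditional law of the label under $\hat\nu$, and its loss is evaluated under $\nu$. By the chain rule, that loss is at most
$$H_\nu(\text{label}\mid\text{batch})+\mathrm{KL}(\nu\Vert\hat\nu).$$
Since $Q_k$ is the average of the batch laws in cluster $k$,
$$\frac1M\sum_i\mathrm{KL}(P_i^{\otimes n}\Vert Q_{z_i})+\mathrm{KL}(\nu\Vert\hat\nu)=\frac1M\sum_i\mathrm{KL}(P_i^{\otimes n}\Vert\hat Q_{z_i}).$$
The right side has expectation $na$. Hence $L+J\le\mathbb EH_\nu(\text{label}\mid\text{batch})+na$.

Conditional entropy is concave in the joint law, and $\mathbb E\nu$ is the law of one node's label and $n$ samples. The expected conditional entropy is therefore at most $H_n$. □

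*Proof of Theorem 2.* Write $X^t=(X_1,\dots,X_t)$ for samples of node 1. The infimum defining $b_t$ is attained by the Bayes predictive density, so
$$b_t=I\big((z_1,P_1);X_{t+1}\mid X^t\big)\ge I(z_1;X_{t+1}\mid X^t)=H_t-H_{t+1}.\tag{6}$$
Also, $b_t$ is nonincreasing because an estimator may ignore samples. Thus $H_n-H_{2n+N}\le(n+N)b_n$. With Lemma 4,
$$L+J-H_{2n+N}\le na+(n+N)b_n.$$
Apply Theorem 1 with $R_{\rm known}=a$, $\eta=1$ and $\xi=0$. □

*Proof of (3).* For exact clusters, (6) is an equality. Monotonicity gives $b_n\le b_0$ and $(n+1)b_n\le H_0\le\log K$. Using $\log(1+t)\le\sqrt t$ and the subadditivity of the square root,
$$b_n\le H_n=\mathbb E\log\Big(1+\sum_{l\ne z_1}\frac{w_l\,p_l^{\otimes n}(X^n)}{w_{z_1}p_{z_1}^{\otimes n}(X^n)}\Big)\le\rho^n\sum_{k\ne l}\sqrt{w_kw_l}\le(K-1)\rho^n.\qquad\square$$

*Proof of Corollary 1.* A learner that knows the labels can average any node-specific outputs within each cluster. The clusters are exact and KL is convex, so this does not increase the risk. Thus $a_t^*$ is approached by learners that return one density per label, and Theorem 2 with $N=n$ gives the upper bound.

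A learner may ignore its labels, so $a_t^*\le R_t^*$. For a fixed population, the other nodes' data are independent of node $i$'s distribution and samples. Every procedure without labels therefore has risk at least $b_t$. □

## C PROOFS OF THEOREM 4 AND COROLLARY 2

Write $\Delta(u)=M\cdot\mathrm{VI}(u,z)$.

**Lemma 5.** *Under the conditions of Theorem 4, $\Delta(u)\ge\frac12\log(2m)$ for $u\ne z$, and*
$$\sum_{u\ne z}e^{-B\Delta(u)/4}\le\frac1M.$$

*Proof.* A *piece* is a nonempty intersection of a block of $z$ and a block of $u$. If the piece has size $s$ and these blocks have sizes $\alpha$ and $\beta$, its contribution to $\Delta(u)$ is
$$s\log(\alpha/s)+s\log(\beta/s).$$
In each block of $z$, call one largest piece *main*. In each block of $u$, call one largest piece the *head*. A piece is *regular* if it is both, and *defective* otherwise.

If a piece is not main, then $s\le\alpha/2$, and Bernoulli's inequality gives
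$$(\alpha/s)^s\ge1+\alpha-s\ge1+\alpha/2\ge\sqrt{2m}.$$
If it is not a head, then $\beta\ge2s$, and
$$(\alpha/s)^s(\beta/s)^s\ge(2\alpha/s)^s\ge1+2\alpha-s\ge\sqrt{2m}.$$
A partition with $j$ defective pieces therefore has $\Delta(u)\ge\frac j2\log(2m)$. Only $u=z$ has $j=0$, which proves the first claim.

Define the *shape* of $u$ by listing its defective pieces. For each, record its block of $z$, its size, and the head of its block of $u$. That head is either an entry of the list or the regular piece of a specified block of $z$. There are at most $(2M^3)^j$ shapes with $j$ entries.

Each block of $z$ has at most one regular piece, consisting of its remaining nodes. The shape thus determines all piece sizes and their grouping, and hence $\Delta$. Given the shape, $u$ is determined by assigning the nodes of each block of $z$ to its pieces. The number of assignments is a product of multinomial coefficients, which is at most $\prod_{\rm pieces}(\alpha/s)^s\le e^\Delta$.

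Since $m\le M$, we have $B/4-1\ge8\log(2M)/\log(2m)$. The sum in the lemma is therefore at most
$$\sum_{j\ge1}(2M^3)^j(2M)^{-4j}=\sum_{j\ge1}(8M)^{-j}\le\frac1M.\qquad\square$$

*Proof of Theorem 4.* Condition on $T$. Put $F(u)=\mathrm{Score}(u)-\frac{BM}2\hat H(z)$, so that $F(z)\le0$. Let $\mathbb Q$ make the batches $V_{i,j}$ independent with laws $Q_{z_i}$.

Lemma 1 and the identity $\hat H(u)-\hat H(z)=\hat H(u\mid z)-\hat H(z\mid u)$ give
$$\mathbb E_{\mathbb Q}e^{F(u)}\le\exp\Big(-BM\hat H(u\mid z)+\frac{BM}2\big(\hat H(u)-\hat H(z)\big)\Big)=e^{-B\Delta(u)/2}.$$
Let $W=\sum_{u\ne z}e^{F(u)+B\Delta(u)/4}$. Lemma 5 gives $\mathbb E_{\mathbb Q}W\le1/M$. By (5), under the true law,
$$\mathbb E\log(1+W)\le BMJ+1/M.$$
Since $F(\hat z)\ge F(z)$, we have
$$\frac B4\Delta(\hat z)\le-F(z)+\log(1+W).$$
This also holds when $\hat z=z$, because the right side is nonnegative. Averaging over $T$ as well, $\mathbb E[-F(z)]=BML$. Hence
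$$\mathbb E\,\mathrm{VI}(\hat z,z)\le4(L+J)+\frac4{BM^2}.$$
This proves the first bound. The second follows from Markov's inequality and the first claim of Lemma 5. □

*Proof of Corollary 2.* Let $m_k$ count label $k$ among $M$ nodes. Let $\mathcal G$ be the event that $Mw_k/2\le m_k\le2Mw_k$ for every $k$. There are at most $M$ labels, so Chernoff bounds give $\Pr(\mathcal G^c)\le2Me^{-M^c/8}$.

For the first inequality, condition on the labels. On $\mathcal G$, apply Theorem 4 with $m=M^c/2$ and $J=0$. Off $\mathcal G$, use $\mathrm{VI}\le2\log M$. Then take the infimum over classifiers.

For the second, take a clustering procedure for $M+1$ nodes with worst-case expected VI equal to $V$. Randomly shuffle its input to make it symmetric. To classify $v$, run it on $(T_1,\dots,T_M,v)$ and take the label frequencies of the other nodes in the block of $v$. Use the uniform distribution on the observed labels if there are none. Mix the result with that uniform distribution at rate $M^{-2}$. The log-loss on any observed label is then at most $3\log M$.

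Let $v$ come from an independent node with label $k$. Then
$$L=\mathbb E\Big[\frac{m_k}{Mw_k}\log\frac1{\phi^z(k\mid v)}\Big],\tag{7}$$
where the integrand is zero if $m_k=0$. Suppose that the output block of $v$ has $\beta$ nodes, of which $s$ have label $k$, counting $v$. Put
$$d=\log\frac{m_k+1}s+\log\frac\beta s.$$
VI is the average of this quantity over all $M+1$ nodes, so $\mathbb Ed\le V$ by symmetry.

If $s\ge2$, then
$$\frac{\beta-1}{s-1}\le1+\frac{2(\beta-s)}s\le\Big(\frac\beta s\Big)^2,$$
and the log-loss is at most $2d+2M^{-2}$. If $s=1$ and $\mathcal G$ holds, then $d\ge\log(M^c/2+1)\ge\frac c2\log M$, and the log-loss is at most $6d/c$.

The factor $m_k/(Mw_k)$ in (7) is at most $2$ on $\mathcal G$ and at most $M$ always. Therefore
$$L\le\frac{12V}c+\frac4{M^2}+3M(\log M)\Pr(\mathcal G^c).$$
The last term is $O_c(M^{-2})$. □

## D PROOF OF PROPOSITION 1

Use the population of Section 3.1, for which $b_n=0$. The learner *accepts* a labeled dataset if it contains at least $Mn$ distinct inputs and every sample $(x,y)$ with cluster label $u$ satisfies $y=u\sigma(x)$. It then returns the two true distributions. Otherwise it returns uniform distributions. Correctly labeled training data are rejected only if an input repeats, so $a\to0$ as $D\to\infty$, uniformly in $\sigma$.

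Choose $\sigma$ uniformly. With probability $1-o(1)$, the $3Mn$ observed inputs are distinct. Condition on such data and on the procedure's randomness. The signs $z_i$ and the values of $\sigma$ at unobserved inputs are then independent and fair.

Consider the run in which every submission is rejected. Each node accounts for only $3n$ inputs, so accepting a given submission requires at least $M/3$ of these signs to take prescribed values. By a union bound, the actual run agrees with this run with probability at least $3/4$.

Let $h_i$ be the outputs of this run, which are fixed under our conditioning. The chain rule and $-\log t\ge1-t$ give
$$\mathrm{KL}(P_i\Vert h_i)\ge\frac1D\sum_x\big(1-h_i(z_i\sigma(x)\mid x)\big).$$
The terms at unobserved inputs are independent, lie in $[0,1]$, and have mean $1/2$. The right side therefore converges to $1/2$ in mean as $D\to\infty$. The actual risk, averaged over $\sigma$, is at least $3/8-o(1)$. For large $D$, some $\sigma$ gives both $a\le\delta$ and risk at least $1/3$. □
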